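\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\bigO{\mathcal{O}}
\def\cC{\mathcal{C}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\err{\mathrm{err}}

\title[A Monte Carlo threshold for envy-free cake cutting]{Envy-free cake cutting with random values and free cuts:\\ a Monte Carlo threshold at $n^{3/2}/\ln n$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study envy-free cake cutting in Ch\`eze's full independence model, where the values given by each of $n$ players to $n$ fixed intervals form a uniform random point of the simplex. Inside these intervals the preferences are arbitrary absolutely continuous measures, fixed before the values are drawn. We consider randomized algorithms which may err, and which pay for their Robertson-Webb queries but not for the cuts of the final division. For fixed $\eta>0$ and $Q\leq n^{2-\eta}$, we show that the smallest probability of envy which can be guaranteed with $Q$ queries is
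$$\Theta\Big(\min\Big\{1,\frac{n^3}{Q^2\ln^2 n}\Big\}\Big).$$
Thus a complete and exactly envy-free division can be found with probability tending to $1$ if and only if the number of queries grows faster than $n^{3/2}/\ln n$.

Ch\`eze's bound, for an algorithm which never errs, is $n^{12}$. In the worst case, algorithms of our kind need $\Omega(n^2)$ queries. We also prove that $n^{2-o(1)}$ queries are needed if the preferences inside the intervals may depend on the random values, or if the number of cuts is bounded in terms of $n$.
\end{abstract}

\maketitle

\section*{Introduction}
This article is about the amount of information needed to share a divisible good fairly. Since the work of Steinhaus \cite{Steinhaus}, such a good is called a cake. Here the cake is $\cC=[0,1]$, and the tastes of $n$ players are described by absolutely continuous probability measures $\mu_1,\ldots,\mu_n$. A \emph{division} is a partition $\cC=\cC_1\sqcup\ldots\sqcup\cC_n$ into finite unions of intervals. It is \emph{envy-free} when
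$$\mu_i(\cC_i)\geq\mu_i(\cC_h)\quad\textrm{for all } i \textrm{ and } h.$$

A mediator learns about the measures through the queries of Robertson and Webb \cite{RW,WS}:
\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$.
\item $cut_i(x,a)$ returns the smallest $y\geq x$ with $\mu_i([x,y])=a$, or reports that there is none.
\end{enumerate}

Brams and Taylor \cite{BT} found a finite envy-free algorithm, and Aziz and Mackenzie \cite{AM} a bounded one. The upper bounds fell quickly in 2026. Ye and Bai \cite{YB} obtained $n^{\bigO(1)}2^n$ queries, Mackenzie and Suzuki \cite{MS} a polynomial expected number, and Aziz \cite{Aziz} a deterministic algorithm with $\bigO(n^6\log n)$ queries. An expected bound $\widetilde{\bigO}(n^5)$, also due to Mackenzie and Suzuki, is reported in \cite{Aziz}. In the other direction, Procaccia \cite{Procaccia} proved that $\Omega(n^2)$ queries are needed in the worst case. Farhadi and Hajiaghayi \cite[Theorem 2.3]{FH} extended this bound to randomized algorithms which succeed with a fixed positive probability and choose the cuts of their output freely.

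Ch\`eze \cite{Cheze} considered random preferences. He uses the \emph{witness intervals}
$$W_j=\Big(\frac{j-1}{n},\frac{j}{n}\Big],\qquad j=1,\ldots,n,$$
(we put the point $0$ in $W_1$) and the matrix $\cM=(m_{ij})$, where $m_{ij}=\mu_i(W_j)$. His \emph{full independence model} is the following hypothesis.

\medskip
\emph{$H_1$: The rows of $\cM$ are independent and uniformly distributed on the standard simplex.}
\medskip

Starting from an algorithm of Webb \cite{Webb}, he shows that under $H_1$ fewer than $n^{12}$ queries suffice with high probability. This exponent is now larger than the best worst case exponent, which leads to our question:

\medskip
\emph{If the preferences are random and we only want to succeed with high probability, how small can the number of queries be? Can its exponent be less than $2$?}
\medskip

Two points must be made precise. First, as noted in \cite{Cheze}, $H_1$ describes a random matrix and not random measures. We can write
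$$\mu_i=\sum_{j=1}^n m_{ij}\lambda_{ij},$$
where $\lambda_{ij}$ is an absolutely continuous probability measure on $W_j$. We call the $\lambda_{ij}$ the \emph{shapes}.

\medskip
\emph{$H_1^*$: The hypothesis $H_1$ holds, and the shapes are fixed before $\cM$ is drawn. They are otherwise arbitrary, and unknown to the mediator.}
\medskip

Second, our algorithms are of the kind considered in the lower bound of \cite{FH}. An \emph{algorithm with $Q$ queries} is a measurable procedure which uses a random seed, asks at most $Q$ queries and returns a division. This division may fail to be envy-free, whereas the algorithm of \cite{Cheze} never errs. Its cut points are finite in number, but they cost nothing and need not come from queries. We set
$$\err(n,Q)=\inf_{\textrm{algorithms}}\ \sup_{\textrm{shapes}}\ \PP(\textrm{the output is not envy-free}),$$
where the probability is over $\cM$ and the seed, under $H_1^*$.

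\begin{Thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Under $H_1^*$, for algorithms which may err and whose final cuts are free, for every $\eta>0$, all $n\geq n_0(\eta)$ and $1\leq Q\leq n^{2-\eta}$, we have
$$c\,\min\Big\{1,\frac{n^3}{Q^2\ln^2n}\Big\}\leq \err(n,Q)\leq C\,\frac{n^3}{Q^2\ln^2n}.$$
Moreover, $\err(n,Q)\to1$ when $Q=o(n^{3/2}/\ln n)$.
\end{Thm}

As $\err(n,Q)$ is non-increasing in $Q$, it tends to $0$ if and only if $Q\ln n/n^{3/2}\to\infty$. By \cite{FH}, random values therefore save a factor $n^{1/2}$ at least, compared with the worst case for the same class of algorithms.

\medskip
\noindent\textbf{Examples:}\\
$\bullet$ With $Q=n^{3/2}$, the optimal probability of envy is $\Theta(1/\ln^2n)$. An average player answers only $\sqrt n$ queries, although she must not envy any of $n-1$ other pieces.\\
$\bullet$ With $Q=n^{7/4}$, it is $\Theta\big(1/(\sqrt n\ln^2n)\big)$.\\
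$\bullet$ With $Q=n^{3/2}/\ln^2n$, every algorithm fails with probability $1-o(1)$ for some shapes.

\medskip
The next theorem shows that the independence of the shapes and the free cuts are both needed to obtain an exponent below $2$.

\begin{Thm}\label{thm:need}
Fix $\eta>0$, suppose that $H_1$ holds, and consider for each $n$ an algorithm with at most $n^{2-\eta}$ queries.
\begin{enumerate}
\item[(a)] The shapes can be chosen as a function of $\cM$ so that the output is envy-free with probability $o(1)$.
\item[(b)] If the number of cut points of the output is bounded by a function of $n$ alone, then the same conclusion holds for some fixed shapes.
\end{enumerate}
\end{Thm}

Part (b) covers in particular the algorithms which cut only at points returned by queries.

\medskip
\noindent\textbf{Strategy of the algorithm and structure of the paper}\\
Measure values in units of $1/n$, so that the entries of $\cM$ behave like exponential variables. One query can test about $\ln^2n$ consecutive entries for a large one. Thus each player can search $m\approx Q\ln^2n/n$ entries, and can receive a piece worth about $\ln m$ to her. To make this piece unattractive to the others, we cut the witness intervals into thin slices and distribute them at random. The width of the slices is learned from about $Q$ samples, and about $n^2/Q$ shapes remain too concentrated to be split. Each of them creates envy with probability about $e^{-\ln m}$. This gives $n^2/(Qm)$, which is the order stated in Theorem~\ref{thm:main}. The lower bound shows that neither the search nor the sampling can be improved.

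Several ingredients come from earlier work. Giving random goods to players who value them highly is the usual way to avoid envy with indivisible goods \cite{DGKPS,MSu}. Testing many entries together goes back to Dorfman \cite{Dorfman}. Lemma~\ref{lem:match} adapts Walkup's argument for random assignments \cite{Walkup}. Hiding a narrow bump from a reference run, with a width chosen after the algorithm, is the method of \cite{FH}.

Section~1 describes the algorithm and Section~2 proves the upper bound. Section~3 proves the lower bounds. They rest on an estimate for the number of large entries that an adaptive algorithm can find, which is proved in Section~4.

\section{The algorithm}
\subsection{Notations}
We set
$$L=\ln n,\qquad \delta=\frac{n^3}{Q^2L^2}.$$
We may suppose $\eta\leq1/2$, and $n$ is always large in terms of $\eta$. The constants in $\bigO(\cdot)$ and $\Omega(\cdot)$ are absolute. The $o(1)$ terms are uniform in $Q$, in the shapes and in the algorithm.

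Let $S_1,\ldots,S_n$ be independent $\mathrm{Gamma}(n,1)$ variables, independent of $\cM$. By the classical relation between the simplex and the exponential law, the variables
$$X_{ij}=S_i\,m_{ij}$$
are independent and exponential with mean $1$. We call them the \emph{entries}. Replacing $\mu_i$ by $\nu_i=S_i\mu_i=\sum_jX_{ij}\lambda_{ij}$ does not affect envy. A \emph{range} is a set of consecutive indices. Our mediator draws the $S_i$ himself, so one query gives him $\sum_{j\in I}X_{ij}$ for any range $I$.

The upper bound is trivial if $\delta>1$. In Sections 1 and 2 we thus suppose that $n^{3/2}/L\leq Q\leq n^{2-\eta}$. We set
$$k=40,\quad \tau=L/8,\quad N=n^6,\quad m=\lfloor c_1QL^2/n\rfloor,\quad t_*=\ln(m/L^2),$$
where $c_1>0$ is a small absolute constant chosen in Lemma~\ref{lem:queries}. We denote by $b$ the largest power of $2$ not exceeding $\tau^2/4$. Then
$$\sqrt n\leq m\leq n^{1-\eta}L^2,\qquad 2\tau+1\leq t_*\leq L,\qquad b=\Theta(L^2).$$

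\subsection{Screening algorithm}
A \emph{block} is a range of $b$ indices.

\medskip
\noindent\texttt{Screening algorithm}\\
\texttt{Inputs:} A player $i$ and a block.\\
\texttt{Outputs:} At most one index of the block, called the \emph{bid} of $i$ in this block.
\begin{enumerate}
\item Test the block. To \emph{test} a range $I$ means: compute $\sum_{j\in I}X_{ij}$, and if $|I|>1$ and this sum is at least $|I|+\tau$, test both halves of $I$.
\item Among the tested singletons $\{j\}$, if any, take the one with the largest entry. If $X_{ij}>t_*$, return the bid $j$. Its \emph{cost} is $e^{-X_{ij}}$.
\end{enumerate}

Every bid costs less than $L^2/m$.

\begin{Lem}\label{lem:screen}
The screening algorithm makes at most $2b$ tests, and at most $4$ on average. For $0<x\leq L^2/m$, it returns a bid of cost less than $x$ with probability at least $bx/4$. Given that there is a bid and given its cost, its position is uniform in the block.
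\end{Lem}

\begin{proof}
A sum of $\ell$ entries has fourth central moment at most $9\ell^2$. It is therefore at least $\ell+\tau$ with probability at most $9\ell^2/\tau^4$. Summing over the powers of two $\ell\leq b$, the expected number of tests is at most
$$1+2\sum_{\ell}\frac b\ell\cdot\frac{9\ell^2}{\tau^4}\leq1+\frac{36b^2}{\tau^4}\leq4.$$

Suppose $e^{-X_{ij}}<x$, an event of probability $x$. Then $X_{ij}>2\tau+1$. Hence $\{j\}$ is tested provided that
$$\sum_{j'\in I\setminus\{j\}}(X_{ij'}-1)\geq-\tau$$
for each dyadic range $I$ of the block containing $j$. This condition is independent of $X_{ij}$. By Chebyshev's inequality it fails with probability at most $2b/\tau^2\leq1/2$. By Bonferroni's inequality, some tested singleton satisfies $e^{-X_{ij}}<x$ with probability at least $bx/2-(bx)^2/2\geq bx/4$.

Finally, exchanging the two halves of a dyadic range preserves the law of the entries and commutes with the algorithm. These exchanges generate a group which is transitive on the block.
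\end{proof}

\subsection{An envy-free algorithm}
We partition $\{1,\ldots,n\}$ into ranges of size between $m$ and $2m$, called \emph{zones}. Each zone is divided into blocks. Its last block is completed with fewer than $b$ \emph{fictitious} indices, whose entries are independent exponential variables drawn by the mediator.

For $0\leq u\leq N$, let $z_{iju}$ be the answer to $cut_i\big((j-1)/n,\,u\,m_{ij}/N\big)$. This point depends on $\lambda_{ij}$ and not on $\cM$. For $1\leq u\leq N$, the \emph{quantile interval} $[z_{ij(u-1)},z_{iju}]$ has $\lambda_{ij}$-measure $1/N$ and positive length. It can be computed with three queries.

\medskip
\noindent\texttt{Envy-free fair division algorithm}\\
\texttt{Inputs:} $n$ players and a number of queries $Q$.\\
\texttt{Outputs:} A division $\cC=\cC_1\sqcup\ldots\sqcup\cC_n$.
\begin{enumerate}
\item Draw a uniform permutation $\rho$ of $\{1,\ldots,n\}$. For $r=1,\ldots,k$, draw independently a uniform integer $\sigma_r$ in $[rn/k,\,rn/k+n/(2k)]$. Let $Z_r(i)$ be the zone containing $\rho(i)+\sigma_r$ modulo $n$.
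\item For all $i$ and $r$, screen every block of $Z_r(i)$ for player $i$.
\item For each $r$ and each zone $Z$, exactly $|Z|$ players have $Z_r(i)=Z$. Using only their bids, match them perfectly to the non-fictitious indices of $Z$, at minimum total cost. Let $\pi_r(i)$ be the index matched to $i$.
\item Draw $\lfloor Q/6\rfloor$ independent uniform triples $(i,j,u)$ and compute their quantile intervals. Let $w$ be the smallest length found.
\item Divide each $W_j$ into $\lceil1/(nw)\rceil$ equal slices. Give the slices independent uniform colours in $\{1,\ldots,k\}$. Let $W_{j,r}$ be the part of $W_j$ with colour $r$.
\item Return $\cC_i=W_{\pi_1(i),1}\sqcup\ldots\sqcup W_{\pi_k(i),k}$.
\end{enumerate}
If Step 2 is about to exceed $Q/2$ queries, or if one of the matchings does not exist, the algorithm gives up and returns an arbitrary division.

\medskip
The algorithm uses at most $Q$ queries. Each $\pi_r$ is a permutation, so the whole cake is distributed. Two shifts $\sigma_r$ are at distance at least $n/(2k)>2m$ modulo $n$, so the $k$ zones of a player are distinct.

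\begin{Rem}
If the shapes have densities at most $D$, then $w\geq1/(ND)$ and there are at most $n+n^6D$ slices. The algorithm does not need to know $D$.
\end{Rem}

\section{Complexity analysis}
\subsection{The matchings}

\begin{Lem}\label{lem:queries}
If $c_1$ is small enough, then Step 2 needs more than $Q/2$ queries with probability $\bigO(n^{-2})$.
\end{Lem}

\begin{proof}
The number $B$ of screenings satisfies $n\leq B\leq3knm/b=\bigO(c_1Q)$. Choose $c_1$ so that $5B\leq Q/2$. Given Step 1, the screenings use disjoint sets of entries. By Lemma~\ref{lem:screen} and Hoeffding's inequality, they make more than $5B$ tests with probability at most $\exp(-B/(2b^2))$.
\end{proof}

From now on we analyse the algorithm without the limit in Step 2. This changes the probability of failure by $\bigO(n^{-2})$.

\begin{Lem}\label{lem:match}
Fix the outcome of Step 1, a colour $r$ and a zone $Z$. The matching of Step 3 exists with probability $1-\bigO(n^{-4})$. Its cost, taken as $0$ when it does not exist, has expectation $\bigO(1)$.
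\end{Lem}

\begin{proof}
Set $\ell=|Z|$. The \emph{vertices} are the $\ell$ players and the $\ell$ non-fictitious indices. Let $x\leq L^2/m$. By Lemma~\ref{lem:screen}, the number $\xi$ of bids of cost less than $x$ made or received by a given vertex is binomial with mean at least $\ell x/4$. Thus
\begin{equation}\label{eq:degree}
\PP(\xi<12)\leq2^{12}\,\EE\,2^{-\xi}\leq2^{12}e^{-\ell x/8}.
\end{equation}
Taking $x=L^2/m$, we see that all vertices have at least $12$ bids, except with probability $e^{-\Omega(L^2)}$. A vertex with at least $12$ bids \emph{selects} its $12$ cheapest ones. A player may select bids on fictitious indices.

Suppose that all vertices select, and that the selected bids contain no perfect matching. By Hall's theorem there are a set of players and a set of non-fictitious indices, of total size $\ell+1$, with no selected bid between them. Let $U$ be the smaller set and $a=|U|\leq(\ell+1)/2$. The bids selected by $U$ all end in a set $U'$ of $a-1$ vertices of the other side, or in fictitious indices. We claim that, for given $U$ and $U'$, the probability that all vertices of $U$ select in this way is at most $((a+b)/\ell)^{12a}$.

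Suppose first that $U$ consists of players. Their selections are independent. The bids selected by one player lie in a uniform set of $12$ blocks, at independent uniform positions. The proportion of allowed positions in a block has average at most $(a+b)/\ell$ over the blocks. The claim follows from Maclaurin's inequality.

Suppose now that $U$ consists of indices. Different blocks are independent. A player makes at most one bid in a block, so $a'$ indices of one block select $12a'$ distinct players. By symmetry these players form a uniform set. It lies in $U'$ with probability at most $(a/\ell)^{12a'}$, and the claim follows again.

The sum over all $U$ and $U'$ is at most
$$2\sum_{1\leq a\leq(\ell+1)/2}\Big[\Big(\frac{e\ell}a\Big)^2\Big(\frac{a+b}\ell\Big)^{12}\Big]^a.$$
For $a\leq b$ the bracket is $\bigO(b^{12}n^{-5})$, since $\ell\geq\sqrt n$. For $a>b$ it is at most $4e^2(0.6)^{10}<1/2$. The sum is therefore $\bigO(n^{-4})$.

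In a perfect matching made of selected bids, charge each bid to a vertex which selected it. Each vertex is charged at most once, and at most the cost of its twelfth bid. Integrating \eqref{eq:degree}, the expected charge of a vertex is $\bigO(1/\ell)$. On the remaining event, of probability $\bigO(n^{-4})$, any matching costs at most $\ell L^2/m\leq2L^2$.
\end{proof}

Let $\cG$ be the event that all the matchings exist. Then $\PP(\cG)=1-\bigO(n^{-3})$. On $\cG$ we set
$$y_i=\min\Big\{L,\ \frac1k\sum_{r=1}^kX_{i\pi_r(i)}\Big\}\geq t_*.$$

\begin{Lem}\label{lem:own}
For all $i,j,r$ we have
$$\PP\big(\cG\cap\{\pi_r(i)=j\}\big)\leq1/n,\qquad \EE\big(e^{-y_i}\mathbf 1_{\cG}\big)=\bigO(1/m).$$
\end{Lem}

\begin{proof}
The optimal matchings are almost surely unique, so Steps 1--3 are symmetric in the players. This gives the first bound. There are at most $n/m$ zones, so the expected total cost of $\pi_r$ on $\cG$ is $\bigO(n/m)$. This is $\bigO(1/m)$ for each player. We conclude with the convexity inequality $e^{-y_i}\leq1/n+\frac1k\sum_re^{-X_{i\pi_r(i)}}$.
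\end{proof}

\subsection{The slices}
Let $s_{ij}$ be the proportion of the $N$ quantile intervals of $\lambda_{ij}$ which are strictly shorter than $w$, and set $A=\sum_{i,j}s_{ij}$.

\begin{Lem}\label{lem:slices}
We have $\EE A\leq6n^2/Q$. With probability $1-\bigO(n^{-2})$,
\begin{equation}\label{eq:slices}
\Big|\lambda_{ij}(W_{j,r})-\frac1k\Big|\leq s_{ij}+\frac1n\quad\textrm{for all } i,j,r.
\end{equation}
\end{Lem}

\begin{proof}
The number $\EE A/n^2$ is the probability that one more sample is strictly shorter than all those of Step 4. By exchangeability it is at most $1/(\lfloor Q/6\rfloor+1)$.

Now fix $w$ and restrict $\lambda_{ij}$ to its quantile intervals of length at least $w$. A slice overlaps at most two of them, so its restricted mass is at most $2/N$. The restricted mass of $W_{j,r}$ thus has mean $(1-s_{ij})/k$ and variance at most $2/N$. It differs from its mean by more than $1/n$ with probability at most $2n^{-4}$. The mass left out is $s_{ij}$, and there are $kn^2$ triples $(i,j,r)$.
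\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}
Under $H_1^*$, the width $w$ and the colours are independent of the entries and of Steps 1--3. We fix them so that \eqref{eq:slices} holds, and we prove
\begin{equation}\label{eq:goal}
\PP\big(\cG\cap\{\textrm{some player is envious}\}\big)=\bigO(A/m+n^{-2}).
\end{equation}
This is enough, because $\EE A/m=\bigO(\delta)$ and $n^{-2}=\bigO(\delta)$. We may suppose that $A\leq m$. We work on $\cG$, and we use several times that $L^{\bigO(1)}m/n=o(1)$.

\medskip
\emph{The value of one's own piece.} At most $LA$ pairs have $s_{ij}>1/L$. By Lemma~\ref{lem:own}, one of them is matched with probability at most $kLA/n=\bigO(A/m)$. Outside this event, \eqref{eq:slices} gives, for all $i$,
$$\nu_i(\cC_i)\geq(1-2k/L)\,y_i\geq y_i-2k.$$

\emph{The value of the other pieces.} Say that $j$ is \emph{rough} for $i$ if $s_{ij}>1/(2k)$. Let $a_i$ be the number of such indices, so that $\sum_ia_i\leq2kA$. Set $\alpha_{ij}=1$ if $j$ is rough for $i$, and $\alpha_{ij}=2/k$ otherwise. For a tuple $\mathbf j=(j_1,\ldots,j_k)$ of distinct indices, set
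$$Y_i(\mathbf j)=\sum_{r=1}^k\alpha_{ij_r}X_{ij_r}.$$
By \eqref{eq:slices}, $\nu_i(\cC_h)\leq Y_i(\pi(h))$, where $\pi(h)=(\pi_1(h),\ldots,\pi_k(h))$. It remains to bound the probability that, for some $i\neq h$,
\begin{equation}\label{eq:envy}
Y_i(\pi(h))>y_i-2k.
\end{equation}
For a fixed tuple with $g$ indices rough for $i$, and $y\geq0$, we have
\begin{equation}\label{eq:tails}
\PP\big(Y_i(\mathbf j)>y\big)\leq
\begin{cases}
2^ke^{-ky/4}&\textrm{if } g=0,\\
(1-2/k)^{-k}e^{-y}&\textrm{if } g=1,\\
(1+y)^ke^{-y}&\textrm{for every } g.
\end{cases}
\end{equation}
The first bound follows from $\EE e^{X_{ij}/2}=2$. For the second, condition on the entries which are not rough and use $\EE e^{2X_{ij}/k}=(1-2/k)^{-1}$. The third bounds the tail of a sum of $k$ entries.

The tuple $\pi(h)$ may depend on row $i$, so we cannot apply \eqref{eq:tails} to it directly. Call $\mathbf j$ a \emph{candidate} for $h$ if $j_r\in Z_r(h)$ and $X_{hj_r}>t_*$ for all $r$. The tuple $\pi(h)$ is a candidate. As the shifts are independent, a fixed tuple is a candidate with probability at most
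$$\bigO(m/n)^k\,(L^2/m)^k=L^{\bigO(1)}n^{-k}.$$
Say that $i$ and $h$ are \emph{neighbours} if they have a zone in common. Given the shifts, $\rho(h)$ and the entries, this has probability at most $2k^2m/(n-1)$. Both events depend only on Step 1 and on row $h$, so they are jointly independent of row $i$.

We distinguish four cases in \eqref{eq:envy}, according to the number $g$ of indices of $\pi(h)$ which are rough for $i$. In the first three, we replace $y_i$ by its lower bound $t_*$ and we sum over $i$, $h$ and all candidates. There are $\bigO(a_i^gn^{k-g})$ tuples with at least $g$ indices rough for $i$, and $e^{-t_*}=L^2/m$.

\begin{itemize}
\item If $g=0$, the probability is at most $L^{\bigO(1)}n^2m^{-10}=\bigO(n^{-2})$.
\item If $g\geq2$, then, as $A\leq m$, it is at most
$$\sum_in\cdot\frac{a_i^2}{n^2}\cdot\frac{L^{\bigO(1)}}m\leq\frac{L^{\bigO(1)}A^2}{nm}=\bigO(A/m).$$
\item If $g=1$ and $i,h$ are neighbours, it is at most
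$$\sum_in\cdot\frac{a_i}{n}\cdot\frac mn\cdot\frac{L^{\bigO(1)}}m\leq\frac{L^{\bigO(1)}A}{n}=\bigO(A/m).$$
\item If $g=1$ and $i,h$ are not neighbours, we condition on Step 1 and on the entries of all players in their own zones, including the fictitious ones. This determines $\cG$, the matchings and $y_i$. The entries $X_{i\pi_r(h)}$ lie outside the zones of $i$, so they are still independent exponential variables and \eqref{eq:tails} applies. At most $ka_i$ players $h$ hold an index rough for $i$. By Lemma~\ref{lem:own}, the probability is
$$\bigO\Big(\sum_ia_i\,\EE\big(e^{-y_i}\mathbf 1_{\cG}\big)\Big)=\bigO(A/m).$$
\end{itemize}
This proves \eqref{eq:goal} and the upper bound. \qed

\section{The lower bounds}
We now consider an arbitrary algorithm with $Q$ queries. Increasing $Q$ if necessary, we suppose that $n^{4/3}\leq Q\leq n^{2-\eta}$. Nothing is lost, since $\delta\to\infty$ for $Q=\lceil n^{4/3}\rceil$.

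\subsection{What the algorithm can see}
\begin{Def}
A query $eval_i(x,y)$, or a query $cut_i(x,a)$ with answer $y$, \emph{visits} the pair $(i,j)$ if $x\in W_j$ or $y\in W_j$. For a cut which has no answer, only $x$ is taken into account. We denote by $V$ the set of visited pairs. We have $|V|\leq2Q$.
\end{Def}

\begin{Lem}\label{lem:local}
Let $I$ be a range. Suppose that two inputs differ only by the restriction of $\mu_i$ to $W_I=\bigcup_{j\in I}W_j$, and run the algorithm on both with the same seed. Either both runs visit $\{i\}\times I$, or neither does and the runs are identical.
\end{Lem}

\begin{proof}
Let $x_0<x_1$ be the endpoints of $W_I$. The two distribution functions $F$ of player $i$ agree outside $(x_0,x_1)$. Suppose that the runs agree so far, and consider a query to $i$. If it names a point of $W_I$, it is a visit in both runs. Otherwise an evaluation, or a cut with $a=0$, has the same answer in both. A cut with $a>0$ has its answer in $W_I$ if and only if $F(x_0)<F(x)+a\leq F(x_1)$. This condition is the same in both runs, and when it fails the answers agree.
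\end{proof}

In particular, changing the shapes of unvisited pairs does not change the run. The following estimate says that the screening algorithm is optimal up to a constant factor. We prove it in Section~4.

\begin{Prop}\label{prop:key}
Let $N(t)$ be the number of pairs $(i,j)\in V$ with $X_{ij}>t$. For all fixed shapes, every algorithm with $Q\geq1$ queries and $0\leq t\leq3L$, we have
$$\EE N(t)=\bigO\big(QL^2e^{-t}\big).$$
\end{Prop}

Let $f_{ij}$ be the proportion of the length of $W_j$ given to player $i$, so that $\sum_if_{ij}=1$. We set
$$v_i=\sum_jf_{ij}X_{ij},\qquad t_0=\ln(QL^2/n),\qquad T=\lfloor L-2\ln L\rfloor.$$
If the shapes of player $i$ are uniform, then $v_i=\nu_i(\cC_i)$. We call player $i$ \emph{typical} if, for every integer $0\leq t\leq T$, at least $ne^{-t}/4$ unvisited pairs $(i,j)$ satisfy $X_{ij}>t$.

\begin{Lem}\label{lem:typical}
For all fixed shapes and $K\geq1$, with probability $1-\bigO(1/K)-o(1)$ we have $\sum_iv_i\leq n(t_0+K)$ and all but $n/L^2$ players are typical.
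\end{Lem}

\begin{proof}
We have $\sum_iv_i\leq nt_0+\sum_{i,j}f_{ij}(X_{ij}-t_0)_+$. Extend the algorithm as follows: for each $j$, draw a uniform point $x\in W_j$ and ask its owner $i$ the query $eval_i(x,x)$. The owner is $i$ with probability $f_{ij}$, and the extended algorithm has at most $2Q$ queries. Applying Proposition~\ref{prop:key} to it gives
$$\EE\sum_{i,j}f_{ij}(X_{ij}-t_0)_+\leq\int_{t_0}^{3L}\bigO(QL^2e^{-t})\,dt+\int_{3L}^\infty n^2e^{-t}\,dt=\bigO(n).$$
The first assertion follows from Markov's inequality.

For $t\leq T$ we have $ne^{-t}\geq L^2$. By Chernoff's bound, with probability $1-o(1)$ every row has at least $ne^{-t}/2$ entries above $t$, for all integers $0\leq t\leq T$. A player who is not typical then has more than $ne^{-t}/4$ visited entries above some such $t$. The expected number of players with this last property is at most
$$\sum_{t=0}^T\frac{4e^t}{n}\,\EE N(t)=\bigO(QL^3/n)=o(n/L^2).\qedhere$$
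\end{proof}

\subsection{Spikes}
Divide each $W_j$ into $R$ equal \emph{slots}. From now on each shape $\lambda_{ij}$ is either uniform on $W_j$, or uniform on one slot chosen uniformly at random. In the second case we call $(i,j)$ a \emph{spike}.

Given a division, the spike $(i,j)$ is \emph{clean} if the interior of its slot lies in a single piece $\cC_h$ with $h\neq i$. For a fixed division with $\kappa$ cut points, a spike fails to be clean with probability at most $f_{ij}+\kappa/R$.

\begin{Lem}\label{lem:spike}
If all the spikes of row $i$ are clean and one of them satisfies $X_{ij}>v_i$, then player $i$ is envious.
\end{Lem}

\begin{proof}
Clean spikes contribute nothing to $\nu_i(\cC_i)$, so $\nu_i(\cC_i)\leq v_i$. The piece containing the slot of $(i,j)$ is worth at least $X_{ij}$ to player $i$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}
Run the algorithm with uniform shapes. The quantities $V$, $f_{ij}$, $v_i$ and $\kappa$ refer to this run. A pair is \emph{exposed} if it is unvisited and $X_{ij}>v_i$.

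A typical player has at least $ne^{-v_i}/12-L^2$ exposed pairs. Indeed, if $v_i\leq T$ we use $t=\lceil v_i\rceil$, and otherwise this number is negative. Fix $K\geq1$. On the event of Lemma~\ref{lem:typical}, the average of $v_i$ over the typical players is at most $t_0+K+o(1)$. By Jensen's inequality, the number of exposed pairs is then at least
$$(1-o(1))\frac{n^2e^{-t_0-K}}{12}-nL^2\geq\frac{e^{-K}Q\delta}{20},$$
because $n^2e^{-t_0}=Q\delta\geq n^{1+\eta}/L^2$.

Fix $0<\gamma\leq1/4$. Make each pair a spike with probability $p=\gamma/Q$, independently of everything else. Some spike fails to be clean with probability at most
$$pn+\EE\min\{1,n^2\kappa/R\}.$$
The variable $\kappa$ is finite and its law does not depend on $R$. We can therefore choose $R$ so that this bound is at most $2pn$.

Suppose that no visited pair is a spike, that some exposed pair is a spike, and that all spikes are clean. By Lemma~\ref{lem:local} the algorithm returns the same division as with uniform shapes, and by Lemma~\ref{lem:spike} this division is not envy-free. Given the entries and the seed, the first two events concern disjoint sets of pairs and are independent. The probability of failure is thus at least
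$$(1-2\gamma)\big(1-\bigO(1/K)-o(1)\big)\Big(1-\exp\Big(-\frac{\gamma e^{-K}\delta}{20}\Big)\Big)-\frac{2\gamma n}Q.$$
The random shapes are independent of $\cM$ and of the seed, so some fixed shapes give at least this probability.

We have $n/Q=o(\min\{1,\delta\})$. Taking $\gamma=1/4$ and $K$ a large absolute constant, we get $\err(n,Q)\geq c\min\{1,\delta\}$. If $\delta\to\infty$, the lower limit of $\err(n,Q)$ is at least $(1-2\gamma)(1-\bigO(1/K))$ for all $\gamma$ and $K$, so it equals $1$. \qed

\subsection{Proof of Theorem~\ref{thm:need}}
Take $Q=\lfloor n^{2-\eta}\rfloor$ and $p=n^{-1+\eta/2}$. In each case we define random shapes and a reference run.

In case (a), each pair with $X_{ij}>T$ is a spike with probability $p$, independently, and the other shapes are uniform. The reference run is the run with uniform shapes. By Proposition~\ref{prop:key}, it visits on average $\bigO(pQL^2e^{-T})=o(1)$ spikes. It therefore coincides with the true run with probability $1-o(1)$.

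In case (b), every pair is a spike with probability $p$, independently of everything else. The reference run is the true run. By Lemma~\ref{lem:local}, whether $(i,j)$ is visited does not depend on $\lambda_{ij}$. The run thus visits on average at most $2Qp=o(n)$ spikes.

We choose $R$ so that the reference run has $\kappa\leq R/n^2$ with probability $1-o(1)$. This is possible in (a) because this run does not depend on $R$, and in (b) by assumption.

Apply Lemma~\ref{lem:typical} to the reference run with $K=\sqrt L$. As $t_0\leq(1-\eta)L+2\ln L$, at most $(1-\eta+o(1))n$ players have $v_i>T$. At most $n/L$ players have $\sum_jf_{ij}>L$. Hence, with probability $1-o(1)$, at least $\eta n/2$ players are typical, have no visited spike, and satisfy $v_i\leq T$ and $\sum_jf_{ij}\leq L$. Each of them has at least $L^2/4$ unvisited pairs with $X_{ij}>T$. We choose one with $f_{ij}\leq4/L$.

Condition on the entries, the seed, the set $V$ and the shapes of the visited pairs. By Lemma~\ref{lem:local} the reference division is determined, and the other shapes remain independent with unchanged laws. For each of the players above, the chosen pair is a spike and all the spikes of her row are clean with probability at least
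$$p\,(1-4/L-n^{-2})(1-pL-1/n)\geq p/2.$$
These events are independent. By Lemma~\ref{lem:spike}, the output is envy-free with probability at most $(1-p/2)^{\eta n/2}+o(1)=o(1)$. By averaging, we can fix the $S_i$ and the randomness used to draw the spikes. This gives shapes which are a function of $\cM$ in (a), and fixed shapes in (b). \qed

\section{An estimate for $\EE N(t)$}
It remains to prove Proposition~\ref{prop:key}. The difficulty is that an algorithm can use sums over long ranges to choose promising short ones. We show that the gains at the different scales form a convergent series.

\subsection{Light nodes}
In each row, split $\{1,\ldots,n\}$ recursively into two ranges whose sizes differ by at most one. Stop at the depth $D$ for which $2L^2\leq n/2^D<4L^2$. The ranges obtained are the \emph{nodes} of a binary tree whose leaves have height $0$. A node of height $d$ has a size $\ell$ satisfying
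$$2^dL^2\leq\ell\leq5\cdot2^dL^2.$$
We set $\theta(\ell)=1+L^{-1/2}\ell^{-1/4}$, so that $\theta(\ell)\leq1+1/L$.

\begin{Def}
A node of size $\ell$ is \emph{light} if the sum of its entries is at most $\ell\,\theta(\ell)$. Otherwise it is \emph{heavy}.
\end{Def}

\begin{Lem}\label{lem:node}
There is an absolute constant $c_2>0$ with the following property. Let $I$ be a node of height $d$ in row $i$, let $j\in I$ and $0\leq t\leq3L$. Let $E_{I,j}$ be the event that $X_{ij}>t$ and, if $d\geq1$, that the child of $I$ containing $j$ is heavy. For every value $S$ of the sum of $I$ which makes $I$ light,
$$\PP(E_{I,j}\mid S)=\bigO\big(e^{-t}\exp(-c_22^{d/2})\big).$$
\end{Lem}

\begin{proof}
Let $\ell=|I|$. Given $S$, the entries of $I$ are uniform on the simplex of sum $S$. We may suppose $S>t$. As $(\ell-1)/S\geq1-2/L$, we have
$$\PP(X_{ij}>t\mid S)=(1-t/S)^{\ell-1}\leq e^{-t(1-2/L)}\leq e^6e^{-t}.$$
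This settles the case $d<10$.

Let $d\geq10$, and let $\ell'\in[\ell/3,2\ell/3]$ be the size of the child containing $j$. Condition also on $X_{ij}>t$. After subtracting $t$ from $X_{ij}$, the entries are uniform on the simplex of sum $S-t$. The sum of the child is thus $t+(S-t)\beta$, where $\beta$ is distributed as the $\ell'$-th smallest of $\ell-1$ independent uniform points of $[0,1]$. If the child is heavy, then
$$3L+\ell\,\theta(\ell)\,\beta>\ell'\theta(\ell').$$
Now
$$\ell'\big(\theta(\ell')-\theta(\ell)\big)\geq\frac{(3/2)^{1/4}-1}{3}\,L^{-1/2}\ell^{3/4}\geq\frac{L^{-1/2}\ell^{3/4}}{30},$$
and $L^{-1/2}\ell^{3/4}\geq2^{3d/4}L\geq180L$. As $\theta(\ell)\leq2$, it follows that
$$\beta>\frac{\ell'}\ell+x,\qquad\textrm{where } x=\frac{L^{-1/2}\ell^{-1/4}}{120}.$$
This means that at most $\ell'-1$ of the $\ell-1$ points lie below $\ell'/\ell+x$. Since $(\ell'-1)/(\ell-1)\leq\ell'/\ell$, Hoeffding's inequality bounds the probability by
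$$\exp\big(-2(\ell-1)x^2\big)\leq\exp\Big(-\frac{\sqrt\ell}{120^2L}\Big)\leq\exp\Big(-\frac{2^{d/2}}{120^2}\Big).\qedhere$$
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}
By Chernoff's bound, a root is heavy with probability $\exp(-\Omega(\sqrt n/L))$. The rows with a heavy root therefore contribute $o(n^{-3})=o(e^{-t})$ to $\EE N(t)$.

Let $(i,j)$ be a visited pair with $X_{ij}>t$, in a row whose root is light. All the nodes of this row which contain $j$ are visited. Either the leaf containing $j$ is light, or one of these nodes is light and its child containing $j$ is heavy. In both cases $E_{I,j}$ holds for some light visited node $I$.

Fix a node $I$ in row $i$. Condition on the seed, on the sum of $I$, and on all the entries outside $\{i\}\times I$. By Lemma~\ref{lem:local}, these data determine whether $I$ is visited. They also determine whether it is light. The entries of $I$ are still uniform on a simplex, so Lemma~\ref{lem:node} applies. Finally, at most $2Q$ nodes of each height are visited, in all rows together. We obtain
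$$\EE N(t)\leq o(e^{-t})+\sum_{d\geq0}2Q\cdot5\cdot2^dL^2\cdot\bigO\big(e^{-t}\exp(-c_22^{d/2})\big)=\bigO\big(QL^2e^{-t}\big).$$
This proves the proposition. \qed

\section*{Conclusion}
In the full independence model with shapes fixed in advance, and for algorithms which may err and whose final cuts are free, the threshold for envy-freeness with high probability is $n^{3/2}/\ln n$ queries. Between this threshold and $n^{2-\eta}$, the optimal probability of failure decreases as the inverse square of the number of queries. Our results do not describe this probability when the number of queries is close to $n^2$, and they do not cover the smoothed model of \cite{Cheze}.

\end{document}
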